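# Veto Numbers, Vector Quantization, and the Capacity of K-Winner Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—A k-winner classifier labels $N_h$ prototypes by majority within their cells, and accepts a pattern only if its $k$ nearest prototypes agree. The paper asks whether minimizing quantization distortion, which ignores classes, can limit the overfitting of this classifier. For every codebook and every input distribution, the capacity of the classifier is shown to equal a class-free quantity, the veto number, up to constant factors and an additive $\ln N_h$. If relocating one prototype cannot lower the distortion, the veto number in $D$ dimensions is at most $2^{O(D)}N_h/k$, and the exponential dependence on $D$ is unavoidable. The gain of a factor $k$ cannot be obtained by uniform convergence, and it disappears at some local minima of the distortion, even in the plane.**

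***Index Terms*—Generalization, K-winner machine, quasi-kernel, reject option, vector quantization.**

## I. Introduction

A CLASSIFIER that may discard patterns can lower its training error by choosing where to answer. The K-winner machine (KWM) of Ridella, Rovetta, and Zunino [1] is built from classifiers of this kind. It positions $N_h$ prototypes by vector quantization (VQ) and labels each one from the patterns in its cell. Its k-winner classifier (kWC) answers only where the $k$ nearest prototypes are unanimous.

The analysis in [1] assigns the kWC a capacity of $\lfloor N_h/k\rfloor$, whatever the dimension and the positioning algorithm. The count treats the accepted region as fixed, although that region is determined by the labels and hence by the sample. Section III-C of [1] argues that the locality of calibration makes this dependence harmless. The quality of the quantizer plays no part in the argument. The present paper asks how much a calibrated kWC can overfit on a given codebook, and whether *good* quantization reduces that amount.

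Existing theory does not settle the question. Counting all labelings of a fixed codebook gives a capacity of order $N_h$ for every $k$. With free prototype positions, the Vapnik–Chervonenkis dimension of voting rules has order $DN_h\log N_h$ for $D\ge4$ [2], [3]. Margin bounds [4], [5] replace the training error by a larger margin error. Bounds for local rules [6], [7] concern deleted or holdout estimates, and the results on majority-labeled Voronoi cells in [8] concern consistency and excess risk.

The answer given here has two parts. First, a class-free *veto number* governs overfitting, with matching upper and lower bounds for each codebook and each input distribution. Second, distortion minimization forces the veto number to be $O(N_h/k)$ in any fixed dimension, with no smoothness assumption on the data. Thus the rate proposed in [1] holds for well-trained quantizers. It fails for some other codebooks, and its constant must depend on the dimension.

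Several earlier ideas enter the proofs. Charging a label according to its improbability is familiar from localized PAC-Bayesian analysis [9]. Here the charges are summed by a new moment inequality, derived from the quasi-kernel theorem of Chvátal and Lovász [10]. The geometric part limits *hubs*, that is, points occurring in many neighbor lists [11]. It combines a cone argument of Stone's type [12] with the comparison of insertion gains and deletion costs used in local-search quantization [13], [14].

Section II defines the model and the veto number. Section III states the results, and Section IV works out three test cases. Section V concludes the paper.

## II. The k-Winner Classifier and Its Veto Number

### A. Training and Run-Time Operation

Patterns $x\in\mathbb R^D$ have distribution $\mu$, and their classes $y$ lie in $\{1,\dots,N_c\}$, where $N_c\ge2$. The codebook $W=\{w_1,\dots,w_{N_h}\}$ consists of distinct points. As in the theory of [1], it is fixed before the labeled sample is drawn. The following notation is used:

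- $S_k(x)$: indices of the $k$ prototypes nearest to $x$, with ties broken by index;
- $V_i$: the cell $\{x:S_1(x)=\{i\}\}$;
- $m_i$: the mass $\mu(V_i)$, assumed positive;
- $\mu_i$: the distribution $\mu$ conditioned on $V_i$;
- $C$: a constant depending only on $N_c$, which may change between occurrences.

**Calibrated kWC**

0. Input: $W$, a level $k$, and $n$ independent, identically distributed labeled patterns.
1. (Calibration) Give $w_i$ the most frequent class $c_i$ in $V_i$. Break ties, including those of empty cells, uniformly and independently.
2. (Operation) If all prototypes in $S_k(x)$ have the same label, accept $x$ and output that label. Otherwise discard $x$.

Let $N(k)$ be the number of accepted training patterns, and $\nu(k)$ the fraction of them that are misclassified. Let $\pi(k)$ be the error probability on a fresh pattern, given that it is accepted. The bound proposed in [1, (7) and (8)], at confidence $1-\eta$, is equivalent to

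$$\pi(k)-\nu(k)\le\sqrt{\pi(k)\,\varepsilon(k)}\tag{1}$$

with

$$\varepsilon(k)=\frac4{N(k)}\left(\Big\lfloor\frac{N_h}k\Big\rfloor\ln N_c+\ln\frac4\eta\right).\tag{2}$$

Inequality (1) implies $\sqrt\pi-\sqrt\nu\le\sqrt\varepsilon$, and it follows from $\sqrt\pi-\sqrt\nu\le\sqrt\varepsilon/2$. Capacity will therefore mean the size of $N(k)(\sqrt{\pi(k)}-\sqrt{\nu(k)})^2$ under the worst class distribution and sample size.

### B. The Veto Number

Suppose that all prototypes outside a set $A$ share one label. If $x\in V_i$ and $S_k(x)\cap A=\{i\}$, then $c_i$ alone decides whether $x$ is accepted. This veto biases the training error, because the patterns subject to it have helped to choose $c_i$.

Call $A$ *balanced* if $m_i\le2m_j$ for all $i,j\in A$. The *veto number* is

$$d_k=\max_{A\ \mathrm{balanced}}\ \sum_{i\in A}\mu_i\{x:S_k(x)\cap A=\{i\}\}.\tag{3}$$

It depends only on $W$, $\mu$, and $k$. It lies between $1$ and $N_h$, and is nonincreasing in $k$.

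## III. Theory for the Calibrated Classifier

The theorems of this section are proved in Appendix B, using three lemmas from Appendix A.

### A. Generalization Performance on a Given Codebook

*Theorem 1:* For any $W$, any distribution of $(x,y)$, any $n$, and any $\eta\in(0,1)$, the following holds with probability at least $1-\eta$. For all $k$ with $N(k)>0$,

$$\left|\sqrt{\pi(k)}-\sqrt{\nu(k)}\right|\le C\sqrt{\frac{d_k+\ln(N_h/\eta)}{N(k)}}.\tag{4}$$

*Theorem 2:* For any $W$, $\mu$, and $k$, there is a conditional distribution of $y$ given $x$ such that, for all sufficiently large $n$, with probability at least $1-C/d_k$ one has $N(k)>0$ and

$$\sqrt{\pi(k)}-\sqrt{\nu(k)}\ge\frac1{36}\sqrt{\frac{d_k}{N(k)}}.\tag{5}$$

These theorems determine the capacity of each individual pair $(W,\mu)$, up to constant factors and the additive logarithm. They use no Euclidean geometry, and apply to any dissimilarity measure.

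### B. The Effect of Vector Quantization

Assume that $\mu$ has a finite second moment. The distortion of $W$ is $\int\min_i\|x-w_i\|^2\,d\mu$. Call $W$ *swap-stable* if moving any one prototype to any other location cannot lower the distortion. Every optimal codebook is swap-stable.

*Theorem 3:* Let $k\ge2$.

a) If $W$ is swap-stable for $\mu$, then

$$d_k\le58\cdot17^D\,\frac{N_h}{k-1}.\tag{6}$$

b) For all $D\ge2$ and $N_h\ge2k$, some distribution has an optimal codebook with

$$d_k\ge\frac{N_h}{4k}\min\{k,\ e^{D/8}\}.\tag{7}$$

Hence, for $N_h\ge2k$, the largest veto number of an optimal codebook has order $N_h\min\{1,2^{\Theta(D)}/k\}$. The upper bound also covers codebooks learned from a separate unlabeled sample.

*Theorem 4:* Draw $n'\ge2$ independent patterns from $\mu$. With probability at least $1-\eta$, inequality (6) holds with $464$ in place of $58$ for every codebook that is swap-stable for their empirical distribution and has at least $C(DN_h\ln n'+\ln(1/\eta))$ of them in each cell.

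### C. Relevance to the KWM

For a swap-stable codebook, Theorems 1 and 3 establish (1) with

$$\varepsilon(k)=\frac C{N(k)}\left(17^D\frac{N_h}k+\ln\frac{N_h}\eta\right).\tag{8}$$

The bound holds at all levels simultaneously, so a level may be selected after inspecting the data. In fixed dimension, it improves the leading term of the counting bound by a factor of order $k$. On the other hand, Theorems 2 and 3 show that when $D\ge8\ln k$, even an optimal codebook may have capacity of order $N_h$.

## IV. Analytical Test Cases

The first case evaluates the veto number on uniform data. The other two show that neither swap stability nor the use of local calibration can be dropped from (8).

### A. Uniform Data and Sphere Packing

Let $\mu$ be uniform on a cube of integer side, with a prototype at the center of each unit subcube. Let $\Delta_D$ be the maximal density of a sphere packing in $\mathbb R^D$. For fixed $D$, as $k\to\infty$ and $N_h/k\to\infty$,

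$$d_k=(1+o(1))\,2^D\Delta_D\,\frac{N_h}k.\tag{9}$$

To prove this, let $r$ be the radius of a ball of volume $k$, and let $x$ lie in the $i$th subcube. Comparing volumes shows that $S_k(x)$ includes every prototype closer than $r-\sqrt D$ to $w_i$. If $w_i$ is at least $r+\sqrt D$ from the boundary, $S_k(x)$ includes none farther than $r+\sqrt D$ from $w_i$.

Thus the prototypes contributing to (3) are $(r-\sqrt D)$-separated. Conversely, any $(r+3\sqrt D)$-separated set at distance at least $2r$ from the boundary can be rounded to prototypes that each contribute one. In both cases the largest such set has $(1+o(1))\Delta_DN_h/(2^{-D}k)$ points, which proves (9).

The factor $2^D\Delta_D$ equals $2$ on the line and about $3.63$ in the plane. By Klartag's theorem [15], it is at least a constant times $D^2$.

### B. A Local Minimum of the Distortion

Place $K=N_h-k+1\ge3$ prototypes at equal spacing on the unit circle. Choose $\alpha\in(1/2,1)$ with $2\alpha\cos(360^\circ/K)<1$. For each such prototype $w$, put mass $1/(2N_h)$ at each of $\alpha w$ and $(2-\alpha)w$. Place the other $k-1$ prototypes very near the origin, each on an atom of mass $1/N_h$.

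Every atom has a unique nearest prototype, and every prototype is the centroid of its cell. Hence $W$ is a fixed point of the k-means iteration and a strict local minimum of the distortion.

The point $\alpha w$ is at distance $1-\alpha$ from $w$, at distance $\alpha$ from the origin, and farther than $\alpha$ from all other prototypes on the circle. Its winners are therefore $w$ and the central prototypes, so $d_k\ge K/2$. For $N_h=2k$, the veto number exceeds $k/2$ while $\lfloor N_h/k\rfloor=2$. By Theorem 2, the bound (1), (2) can fail with probability arbitrarily close to one.

### C. An Optimal Codebook With Nonlocal Labels

Let $\mu$ be uniform on the prototypes $(j,0)$ and $(j,k)$, $j=1,\dots,k-1$. The distortion is zero. The winners at a prototype are its own row and the opposite prototype, so $d_k\le2$.

Let the classes be fair coin tosses between 1 and 2, and let $n=k-1$. Let $J$ contain those $j$ for which $(j,0)$ holds exactly one training pattern, and that pattern has class 1. Then $\mathbb E|J|\ge(k-1)/8$, and replacing one pattern changes $|J|$ by at most two. By the bounded-differences inequality, $|J|\ge k/10$ with probability tending to one as $k\to\infty$.

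Give label 1 to the lower row and to the prototypes $(j,k)$ with $j\in J$, and label 2 to the rest. The upper row is accepted only if $|J|=n$, in which case it holds no training pattern. Consequently $N(k)=|J|$, $\nu(k)=0$, and $\pi(k)=1/2$.

Thus (4) and (8) do not hold uniformly over labelings, and no growth-function argument over all labelings can prove them.

## V. Discussion and Conclusion

A calibrated kWC overfits to the extent that single prototypes can veto their own cells. A large veto number requires many such prototypes to share the same hubs. Beyond a threshold set by the dimension, this places substantial mass far from every prototype, and relocating one prototype then lowers the distortion. In this way an objective that ignores classes controls a supervised generalization error.

The results identify orders of magnitude, and their constants are not meant for numerical use. In particular, (6) is uninformative for the 80-dimensional numerals studied in [1], although Theorems 1 and 2 apply in any dimension. The best base in Theorem 3, which lies between $e^{1/8}$ and $17$, remains undetermined. So does the case in which the same patterns serve for positioning and for calibration.

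## Appendix A: Auxiliary Results

The Chernoff bound gives, for any binomial variable $Z$ and any $\rho>0$ (see [16]),

$$\Pr\{|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt\rho\}\le2e^{-\rho}.\tag{10}$$

The Chvátal–Lovász theorem [10] states that every finite loopless directed graph has an independent set from which every vertex can be reached by a directed path of length at most two. Such a set is called a *quasi-kernel*.

*Lemma 1:* Let a random set $B$ contain each index $i$ independently with probability $p_i$. Suppose that $\gamma_i,\omega_i\ge0$ satisfy

$$(1+\gamma_i)p_i\le\sqrt{p_i},\qquad\gamma_ip_i\le\omega_i(1-\sqrt{p_i}).\tag{11}$$

Then, with the maximum taken over all index sets $A$,

$$\mathbb E\prod_i\big(1+\gamma_i\,\mu_i\{S_k\subseteq B\}\big)\le\exp\Big(\max_A\sum_{i\in A}\omega_i\,\mu_i\{S_k\cap A=\{i\}\}\Big).$$

*Proof:* Draw independent points $x_i\sim\mu_i$ and put $T_i=S_k(x_i)$, so that $i\in T_i$. Write $T_I=\bigcup_{i\in I}T_i$ and $p^I=\prod_{i\in I}p_i$, and define $\gamma^I$ and $\omega^I$ likewise. Expanding the product shows that the left side is the expectation of

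$$\Sigma=\sum_I\gamma^Ip^{T_I}.$$

Fix the $T_i$, and draw an arc $i\to j$ whenever $j\in T_i\setminus\{i\}$. For each $I$, choose a quasi-kernel $I_0$ of the subgraph induced on $I$. Put $I_1=(I\cap T_{I_0})\setminus I_0$ and $I_2=I\setminus T_{I_0}$. These three sets partition $I$, and $I_2\subseteq Q:=T_{I_0\cup I_1}\setminus T_{I_0}$. Therefore

$$\Sigma\le\sum_{I_0\ \mathrm{independent}}\gamma^{I_0}p^{T_{I_0}}\sum_{I_1\subseteq T_{I_0}\setminus I_0}\gamma^{I_1}\sum_{I_2\subseteq Q}\gamma^{I_2}p^Q.$$

The innermost sum equals $\prod_{j\in Q}(1+\gamma_j)p_j\le1$. Summing next over $I_1$ and using (11) gives

$$\Sigma\le\sum_{I_0\ \mathrm{independent}}\omega^{I_0}\prod_{i\in I_0}(1-\sqrt{p_i})\prod_{j\in T_{I_0}\setminus I_0}\sqrt{p_j}.$$

Let a new random set $A$ contain each $j$ independently with probability $1-\sqrt{p_j}$. The two products together equal $\Pr\{A\cap T_{I_0}=I_0\}$. As $I_0$ is an independent set, this event implies $T_i\cap A=\{i\}$ for all $i\in I_0$. Hence

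$$\Sigma\le\mathbb E_A\prod_{i\in A}\big(1+\omega_i\mathbf 1[T_i\cap A=\{i\}]\big).$$

Average over the independent $T_i$ and use $1+z\le e^z$. Q.E.D.

The next two lemmas concern one cell. Its class counts $Z_j$ are independent Poisson variables with means $\lambda_j$, whose sum is $\lambda>0$. Fix classes $a$ and $b$, possibly equal. Let $p$ be the probability that calibration selects $a$, and let $q=1-p$. Both are positive, since the cell may be empty.

*Lemma 2:* $|\partial p/\partial\lambda_b|\le C(pq)^{7/8}/\sqrt\lambda$.

*Proof:* The derivative, $\delta$, equals the change in $p$ caused by one extra vote for $b$. That vote matters only if $|Z_a-Z^*|\le1$, where $Z^*=\max_{j\ne a}Z_j$. For integers $l\ge0$, one has $\Pr\{Z_j\le l+1\}\le(1+\lambda)\Pr\{Z_j\le l\}$. By independence,

$$\Pr\{Z^*\le Z_a+1\}\le(1+\lambda)^{N_c-1}\Pr\{Z^*\le Z_a\}\le N_c(1+\lambda)^{N_c-1}p,$$

$$\Pr\{Z_a\le Z^*+1\}\le(1+\lambda)\Pr\{Z_a\le Z^*\}\le2(1+\lambda)q.$$

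Since $\min\{p,q\}\le2pq$, it follows that

$$|\delta|\le C(1+\lambda)^{N_c}pq.\tag{12}$$

This settles the case $\lambda\le4N_c$. Assume now that $\lambda>4N_c$.

If $\lambda_b\ge\lambda/(4N_c)$, use the identity $\delta=\mathbb E[\mathbf 1[a\text{ wins}](Z_b-\lambda_b)]/\lambda_b$. Hölder's inequality, applied to this event or to its complement, gives

$$|\delta|\le\min\{p,q\}^{7/8}\,\frac{\|Z_b-\lambda_b\|_8}{\lambda_b}\le\frac{C(pq)^{7/8}}{\sqrt\lambda}.$$

If $\lambda_b<\lambda/(4N_c)$, choose $j$ with $\lambda_j\ge\lambda/N_c$. The extra vote matters only if $Z_b+1\ge Z_j$, so

$$|\delta|\le\mathbb E\,2^{Z_b+1-Z_j}\le2e^{-\lambda/(4N_c)}.$$

Multiplying the $1/8$ power of this bound by the $7/8$ power of (12) completes the proof. Q.E.D.

*Lemma 3:* Mark each class-$b$ pattern independently with a fixed probability. Let $X$ count the marked patterns, and write $\mathbb EX=g\lambda$. Let $0<|s|\le1/2$ and $\sigma=|s|\sqrt\lambda$. There are a constant $\kappa$, depending only on $N_c$, and a number $\gamma\ge0$, depending only on $N_c$, $p$, and $\sigma$, such that

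$$\mathbb E\big[e^{s(X-g\lambda)-\kappa s^2g\lambda}\ \big|\ a\text{ wins}\big]\le1+g\gamma.\tag{13}$$

Moreover, $p$ and $\gamma$ satisfy (11) with $\omega=C\min\{\sigma^{2/3},\sigma^{-2}\}$.

*Proof:* Put $u=e^s-1$, so that $u\ge-1/2$, $|u|\le2|s|$, and $u-s\le s^2$. For $0\le\tau\le1$, let $p_\tau$ be the probability that $a$ wins when the mean of $X$ is multiplied by $1+\tau u$. The corresponding likelihood ratio is $L=(1+\tau u)^Xe^{-\tau ug\lambda}$, and

$$\mathbb EL^7=\exp\big(g\lambda[(1+\tau u)^7-1-7\tau u]\big)\le e^{Cg\sigma^2}.$$

Hölder's inequality gives $p_\tau(1-p_\tau)\le(pq)^{6/7}e^{Cg\sigma^2}$. Along this path, $\lambda_b$ changes by $ug\lambda$ and the total mean is at least $\lambda/2$. Integrating the bound of Lemma 2 yields, for some $C_1$ depending only on $N_c$,

$$p_1-p\le C_1g\sigma(pq)^{3/4}e^{C_1g\sigma^2}.$$

Set $\theta=p^{-1/4}q^{3/4}$, $z=C_1\sigma$, and $\kappa=1+C_1+C_1^2$. The left side of (13) equals

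$$e^{(u-s)g\lambda-\kappa g\sigma^2}\,\frac{p_1}p\le e^{-gz^2}(1+gz\theta)\le\frac{1+gz\theta}{1+gz^2}\le1+g\gamma,$$

where $\gamma=\max\{0,z(\theta-z)\}$.

It remains to check (11). Since $q\le2(1-\sqrt p)$,

$$\gamma\le\frac{\theta^2}4\le\frac q{4\sqrt p}\le p^{-1/2}-1,$$

which is the first condition. If $\gamma>0$, then $z<\theta$, so $\gamma\le z\theta\le\min\{z^{2/3}\theta^{4/3},z^{-2}\theta^4\}$. Both $p\theta^{4/3}$ and $p\theta^4$ are at most $q$, which gives the second condition. Q.E.D.

## Appendix B: Proofs of Theorems 1–4

### Proof of Theorem 1

Let $V_1$ be a cell of largest mass. Fix $k$, classes $a$ and $b$, and $\rho\ge1$. Let $B$ be the set $\{i\ne1:c_i=a\}$, either with or without the index 1 added. The choice between these two versions is fixed in advance.

Let $X$ count the class-$b$ training patterns outside $V_1$ for which $S_k(x)\subseteq B$. Let its *nominal value* $\bar X$ be $n$ times the probability that a fresh pattern meets the same conditions, with $B$ held fixed.

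*1) Poisson sampling.* Suppose first that the sample size is Poisson with mean $n$. The cells are then independent. They remain so given $B$, and each cell $i\in B\setminus\{1\}$ is conditioned only on the event that $a$ wins there. Other cells contribute to neither $X$ nor $\bar X$.

Apply Lemma 3 in each such cell, marking the patterns counted by $X$. Here $\lambda=nm_i$ and $g\le\mu_i\{S_k\subseteq B\}$. For $0<s\le1/2$, this gives

$$\mathbb E\big[e^{\pm s(X-\bar X)-\kappa s^2\bar X}\mid B\big]\le\Phi_s:=\prod_i\big(1+\gamma_i(s)\,\mu_i\{S_k\subseteq B\}\big).\tag{14}$$

For $i=1$, take $\gamma_1=\omega_1=0$, which satisfies (11). For $i\ne1$,

$$\omega_i(s)=C\min\{(s^2nm_i)^{1/3},(s^2nm_i)^{-1}\}.$$

Lemma 1 gives $\mathbb E\Phi_s\le e^{\varphi(s)}$, where $\varphi(s)$ is the maximum appearing in that lemma. Split any set $A$ into the balanced sets

$$A_l=\{i\in A:2^l\le s^2nm_i<2^{l+1}\},\qquad l\in\mathbb Z.$$

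For $i\in A_l$, one has $\omega_i(s)\le C2^{-|l|/3}$, and $S_k\cap A=\{i\}$ implies $S_k\cap A_l=\{i\}$. Summing over $l$ gives $\varphi(s)\le Cd_k$. Also $\varphi(s)\le\sum_i\omega_i(s)$, and $\sum_{j\ge1}\omega_i(2^{-j})\le C$ for each $i$. Since $e^\varphi-1\le\varphi e^\varphi$,

$$\sum_{j\ge1}\mathbb E(\Phi_{2^{-j}}-1)\le CN_he^{Cd_k}.\tag{15}$$

Given $B$, choose the largest $s\in\{1/2,1/4,\dots\}$ with $s^2\bar X\le\rho$. Then $1/s\le2+2\sqrt{\bar X/\rho}$. By (14) and Markov's inequality,

$$|X-\bar X|\le\frac{(\kappa+1)\rho}s\le C\Big(\rho+\sqrt{\rho\bar X}\Big)$$

except with conditional probability at most $2e^{-\rho}\Phi_s$. Every $\Phi_{2^{-j}}$ is at least one, so $\Phi_s\le1+\sum_j(\Phi_{2^{-j}}-1)$. By (15),

$$\big|\sqrt X-\sqrt{\bar X}\big|\le C\sqrt\rho\tag{16}$$

except with probability at most $CN_he^{Cd_k-\rho}$.

*2) Fixed sample size.* The event (16) depends only on the patterns and tie-breaks outside $V_1$. Conditioning the total sample size to equal $n$ therefore multiplies the failure probability by at most

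$$\frac{\max_j\Pr\{\mathrm{Poisson}(nm_1)=j\}}{\Pr\{\mathrm{Poisson}(n)=n\}}\le\frac C{\sqrt{m_1}}\le C\sqrt{N_h}.$$

*3) The largest cell.* Let $X'$ be the count defined like $X$, but inside $V_1$. Given the patterns and tie-breaks outside $V_1$, both $B$ and the number $n_1$ of patterns in $V_1$ are fixed. Then $X'$ is binomial with parameters $n_1$ and some $g$, and its nominal value is $nm_1g$. Applying (10) to $X'$ and to $n_1$ proves (16) for $X'$, except with probability at most $4e^{-\rho}$.

*4) Normalization.* Take $\rho=C(d_k+\ln(N_h/\eta))$ with $C$ large enough. Apply a union bound over $k$, $a$, $b$, and the two versions of $B$. One version equals $\{i:c_i=a\}$. Hence, with probability at least $1-\eta$, (16) holds at every level for all $2N_c^2$ counts of accepted patterns, sorted by output, true class, and membership in $V_1$.

Let $\xi$ be the vector of square roots of these counts, and $\bar\xi$ that of their nominal values. Then $\|\xi\|^2=N(k)$. If $N(k)>0$, then $\bar\xi\ne0$ almost surely, and

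$$\left\|\frac\xi{\|\xi\|}-\frac{\bar\xi}{\|\bar\xi\|}\right\|\le\frac{2\|\xi-\bar\xi\|}{\|\xi\|}\le C\sqrt{\frac\rho{N(k)}}.$$

The projections of these unit vectors onto the coordinates with $a\ne b$ have norms $\sqrt{\nu(k)}$ and $\sqrt{\pi(k)}$. This proves (4). Q.E.D.

### Proof of Theorem 2

Let $A$ attain (3), with summands $f_i$. Write $d=d_k$ and $t=\min_{i\in A}m_i$. Let the class be a fair coin toss between 1 and 2 in the cells of $A$, and let it equal 1 elsewhere.

With probability tending to one, no cell is empty. It therefore suffices to study the rule that assigns label 1 outside $A$ and, within $A$, takes the majority with a fair coin for ties. By symmetry, the labels in $A$ are independent fair coins, and they are independent of the pattern positions.

Let $M$ count the accepted training patterns in the cells of $A$. The accepted part of those cells has mass at least $t\sum_{i\in A}f_i\mathbf 1[c_i=1]$. The sum has mean $d/2$ and variance at most $d/4$. By Chebyshev's inequality and the law of large numbers, except with probability at most $4/d+o(1)$,

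$$M\ge ntd/5,\qquad n_i\le3nt\quad(i\in A),\tag{17}$$

where $n_i$ counts the patterns in $V_i$.

For each training pattern in a cell of $A$, put $\zeta=1$ if its class equals the label of its cell, and $\zeta=-1$ otherwise. Condition on the positions. Reversing all classes and the tie-breaking coin in one cell reverses its label and preserves every $\zeta$. Hence the $\zeta$'s are jointly independent of the labels.

Within $V_i$, the $\zeta$'s are exchangeable. Their sum is the absolute value of a sum of $n_i$ fair signs, whose mean is at least $\sqrt{n_i/3}$ by comparison of second and fourth moments. Thus $\mathbb E\zeta\ge(3n_i)^{-1/2}$. The product of two distinct $\zeta$'s in one cell has mean zero, so their covariance is negative. Different cells are independent.

Let $T$ be the sum of the $\zeta$'s over the $M$ accepted patterns. Given positions and labels satisfying (17), it follows that $T/\sqrt M$ has mean at least $\sqrt{d/45}$ and variance at most one. So $T/\sqrt M\ge\sqrt d/10$, except with probability at most $C/d$. No accepted pattern outside the cells of $A$ is misclassified, whence $2\nu(k)N(k)=M-T$ and

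$$\sqrt M-\sqrt{2\nu(k)N(k)}\ge\frac T{2\sqrt M}\ge\frac{\sqrt d}{20}.$$

Finally, given only the labels and $N(k)$, the count $M$ is binomial with parameters $N(k)$ and $2\pi(k)$. By (10),

$$\sqrt{2\pi(k)N(k)}-\sqrt M\ge-\frac{\sqrt d}{100}$$

except with probability at most $2e^{-d/10^4}\le C/d$. Adding the last two inequalities proves (5), since $25\sqrt2<36$. Q.E.D.

### Proof of Theorem 3

*a)* Let $r(x)$ be the distance from $x$ to $W$, and $r_i(x)$ the distance to $W\setminus\{w_i\}$. Inserting a prototype at $z$ lowers the distortion by

$$G(z)=\int\max\{0,\ r(x)^2-\|x-z\|^2\}\,d\mu.$$

The insertion gains at least as much after $w_i$ has been deleted. Swap stability also forces $w_i$ to be the centroid of $V_i$. Consequently, for all $z$ and all $i\ne j$,

$$G(z)\le\int(r_i^2-r^2)\,d\mu\le\int_{V_i}\big(\|x-w_j\|^2-\|x-w_i\|^2\big)\,d\mu=m_i\|w_i-w_j\|^2.\tag{18}$$

Fix a nonempty balanced set $A$, with smallest mass $t$, and an index $h\notin A$. Move the origin to $w_h$. For $i\in A$, define

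$$U_i=\{x\in V_i:S_k(x)\cap A=\{i\},\ h\in S_k(x)\}.$$

Each pattern counted in (3) belongs to such a set for exactly $k-1$ choices of $h$. It therefore suffices to show that $\sum_{i\in A}\mu_i(U_i)\le58\cdot17^D$. Note that

$$\|x-w_i\|\le\|x\|\le\|x-w_j\|\qquad(x\in U_i,\ j\in A\setminus\{i\}).\tag{19}$$

Call $i$ *near* if some $x\in U_i$ has $r(x)\le\|x\|/2$. For this $x$, one has $\|w_i\|\le3\|x\|/2$. The open ball with center $x$ and radius $\|x\|$ thus contains the open ball with center $w_i$ and radius $\|w_i\|/3$. By convexity, it also contains every contraction of the latter toward the origin by a factor in $(0,1]$.

By (19), it contains no $w_j$ with $j\in A\setminus\{i\}$. So whenever such a prototype has $\|w_j\|\le\|w_i\|$, the unit vectors along $w_i$ and $w_j$ are at least $1/3$ apart. A volume comparison shows that there are at most $7^D$ near indices.

Let $\ell=\min_{i\in A}\|w_i\|$. If $i$ is not near, (19) places $U_i$ inside

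$$F=\{x:\|x\|\ge\ell/2,\ r(x)>\|x\|/2\}.$$

The $U_i$ are disjoint, so

$$\sum_{i\in A}\mu_i(U_i)\le7^D+\mu(F)/t.\tag{20}$$

By (18), $G(z)\le2t\ell^2$ for all $z$. For each $R=2^{l-1}\ell$, $l\ge0$, cover the shell $R\le\|x\|<2R$ by $17^D$ balls of radius $R/4$. Inserting the center of one such ball gains at least $3R^2/16$ at each point of $F$ lying in both the ball and the shell. Hence

$$\mu(F)\le17^D\sum_{l\ge0}\frac{16}3\cdot\frac{2t\ell^2}{4^{l-1}\ell^2}<57\cdot17^D\,t.\tag{21}$$

Inequalities (20) and (21) prove (6).

*b)* Take a maximal set of unit vectors with pairwise inner products below $1/2$. The caps $\{x:\langle x,w\rangle\ge1/2\}$ around its members cover the unit sphere. Each cap has normalized area at most $e^{-D/8}$ [17, Lemma 2.2], so the set has at least $e^{D/8}$ members.

Form a block from $\min\{k,\lceil e^{D/8}\rceil\}$ of these vectors and $k-1$ points very near the origin. The unit vectors are more than one apart, so the winners at each of them are itself and the central points.

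Let $W$ consist of $\lfloor N_h/(2k)\rfloor\ge N_h/(4k)$ widely separated blocks, with the remaining prototypes far away. Let $\mu$ be uniform on $W$, so that the distortion is zero. Taking for $A$ all the translated unit vectors proves (7). Q.E.D.

### Proof of Theorem 4

Every cell, and every set $F$ of the preceding proof, is an intersection of at most $N_h+1$ half-spaces and complements of balls. The growth function of this family satisfies $\ln\mathrm{GF}(2n')\le CDN_h\ln n'$.

Let $\hat\mu$ be the empirical distribution. The two relative-deviation inequalities of Vapnik and Chervonenkis [18, Theorem 5.1] imply that, with probability at least $1-\eta$, all sets $H$ in the family satisfy

$$\Big(\sqrt{\mu(H)}-\sqrt{\hat\mu(H)}\Big)^2\le\beta:=\frac4{n'}\Big(\ln\mathrm{GF}(2n')+\ln\frac8\eta\Big).$$

The hypothesis ensures that $\hat\mu(V_i)\ge4\beta$. It follows that $\hat\mu(V_i)\le4m_i$ and $\beta\le m_i$.

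Fix $A$, balanced for $\mu$, and $h\notin A$. Applying (18) to $\hat\mu$ bounds all empirical insertion gains by $8t\ell^2$. The argument for (21) then gives $\hat\mu(F)\le228\cdot17^Dt$. Hence

$$\mu(F)\le2\hat\mu(F)+2\beta\le(456\cdot17^D+2)\,t.$$

Inequality (20) holds for every codebook, and its right side is now at most $464\cdot17^D$. Summing over $h$ completes the proof. Q.E.D.
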